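# One-Shot Sessions with Many User Types: Tight Approximability and the Price of a Cold Start

Claude

*Autonomous unpublished manuscript*

## Abstract

A content provider that meets a new user must learn what she likes while she is deciding whether to stay. In the *one-shot session* model of David, Di Castro and Karnin, the user has one of $M$ hidden types, is shown $k$ items per round, and leaves the first time she chooses none. Their algorithm is exponential in $M$, and its guarantee covers only users who make at most one click in expectation. In this paper we determine how well the problem can be approximated without these restrictions. We give a polynomial-time policy whose expected session length is within a factor $\tilde O(\sqrt M+M/k)$ of the optimum. Under the randomized Exponential Time Hypothesis, this factor cannot be improved by any power of $M$. The bounds match for all slate sizes $k\ge2$ and session lengths that scale as powers of $M$, and they show that long sessions are easy when slates are wide. If the preference matrix has rank $r\le k/6$, a policy that uses no prior keeps every user for a $1-\epsilon$ fraction of the time that knowing her type would allow, less $O(\epsilon^{-2}r\log(M/\epsilon))$ rounds. The same ideas show that the best approximation ratio for Bayesian Bernoulli bandits with a prior on $M$ hypotheses is $M^{1/2\pm o(1)}$.

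## 1 Introduction

The first session of a new user is the one in which a recommendation system knows the least, and it may be the only session the system gets. David, Di Castro and Karnin (2016) model it as follows. The user belongs to one of $M$ types, whose choice behavior is known. In each round the system shows a slate of $k$ items. A click earns a reward and carries information about the type. A round without a click ends the session for good.

They ask for an efficient policy that is competitive with the optimal one, and they propose Greedy Value Iteration. For discount $\gamma$, their theorem guarantees a $1-1/e$ fraction of the optimal value at the smaller discount $(1-1/e)\gamma$, up to an additive error. The algorithm scans a grid of beliefs whose size is exponential in $M$, and they leave larger $M$ to future work. The theorem also assumes that every slate loses every user with probability at least $1/2$. Thus the case of a diverse population, whose members would stay long if served well, is not covered.

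We find the approximability of the problem in this case. Let $H$ be the expected session length that a system could achieve if it knew the type. When $k$ and $H$ scale as powers of $M$, the best ratio achievable in polynomial time is, up to factors $M^{o(1)}$,

$$\min\Big\{1+H,\ \ 1+\frac{M}{\min(k,\,1+H)}\Big\}.$$

The worst case over $H$ is of order $\sqrt M+M/k$. The upper bound (Section 5.2) compares with the true optimum, at the same discount and slate size, and has no additive error. The lower bound (Section 5.3) holds already for $k=2$, where all slates can be listed. It therefore limits every efficient method, however well it handles the action space.

The ratio is not monotone in $H$. For wide slates it rises to $\sqrt M$ and then falls back to $1$. The reason is that part of a slate can be used to keep the user while the rest is used to learn (Section 5.1). We compute one set of items, the *anchor*, that is reasonably attractive to all types at once. Clicks on the anchor also supply a unit against which the other items are measured. This replaces the no-click event, which is the usual unit in logit estimation and which here ends the session. The cost of learning is then governed by the rank of the preference matrix, and depends on $M$ only through $\log M$.

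The lower bound does not rely on termination in an essential way. In Section 5.4 we use it to determine the approximability of ordinary Bayesian bandits with a correlated prior of finite support.

## 2 Related Work

The closest work is that of David, Di Castro and Karnin (2016). We use their model, and two of their observations: the immediate reward is monotone and submodular, and value functions are monotone and convex in the unnormalized belief. Satsangi, Whiteson and Oliehoek (2015) use greedy maximization in a similar way for sensor selection. Ie et al. (2019) optimize a slate exactly when the next state depends only on the clicked item. This does not hold here, since the posterior depends on the skipped items too.

Several papers treat departing users with one item per round. Ben-Porat et al. (2022) give planning and learning results for a single type, and for two item categories. Keinan and Ben-Porat (2025) allow general preference matrices. They give a branch-and-bound method, and dynamic programs that are exponential in the number of types or of categories. With one item per round a click does not compare items, and there is no room for an anchor.

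Désir, Goyal and Zhang (2022) show that one round of revenue maximization under a mixture of $M$ logits is hard to approximate within $M^{1-\epsilon}$. That result needs unequal prices. With unit rewards one round is approximable within $1-1/e$, and our hardness comes from the interaction between rounds. For Bayesian bandits with independent priors, constant factors are known (Guha and Munagala 2013). Bandits with a hidden type were studied by Maillard and Mannor (2014) in terms of regret.

Our algorithm combines known tools. Repeating a slate until a reference option is chosen is due to Agrawal et al. (2019), whose reference is the no-click option. Saha and Gopalan (2019) use a pivot item. We explore with an optimal design (Kiefer and Wolfowitz 1960) and apply a robust mean estimator to each candidate, as do Camilleri, Katz-Samuels and Jamieson (2021). The anchor contains a barycentric spanner (Awerbuch and Kleinberg 2008). Our lower bound starts from the parameterized inapproximability theorem of Guruswami et al. (2024). It exploits a gap in the size of set intersections, an idea that appears in Lin (2018).

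## 3 Problem Formulation

In this section we define the session, and then the two benchmarks we compare with.

### 3.1 Notations

An instance has an item set $L$, a slate size $k\le|L|$, $M\ge2$ types, a prior $\mathbf c$ on $[M]$, and a discount $\gamma\in(0,1]$. A *slate* is a set $w\subseteq L$ with $|w|\le k$. When a user of type $m$ is shown $w$, she clicks $\ell\in w$ with probability $p(\ell\mid m,w)$, and otherwise she leaves. Her choices in different rounds are independent given her type, and items may be shown again. A click in round $t=0,1,\dots$ earns $\gamma^t$.

### 3.2 Policies and Their Values

A policy $\pi$ chooses each slate, possibly at random, from the earlier slates and clicks. Let $V^\pi_m$ be its expected reward on type $m$, and let

$$V^\pi=\sum_m\mathbf c(m)V_m^\pi,\qquad V^*=\sup_\pi V^\pi .$$

A policy has *ratio* $\alpha$ if $V^\pi\ge V^*/\alpha$. It is *polynomial-time* if a randomized algorithm computes its next slate from the instance and the history in polynomial time.

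A stronger benchmark is the *clairvoyant value* $G_m=\sup_\pi V_m^\pi$, which is available to a system that is told the type.

## 4 User Modeling Assumptions

Our only standing assumption is the multinomial logit model.

**Assumption 1.** There are weights $v_m(\ell)\ge0$, given in the input, such that with $v_m(w)=\sum_{\ell\in w}v_m(\ell)$,

$$p(\ell\mid m,w)=\frac{v_m(\ell)}{1+v_m(w)} .$$

David, Di Castro and Karnin assume a quantitative independence of irrelevant alternatives, and that click probabilities are at most $1/B$ for some $B>1$. Together these are equivalent to Assumption 1 (Appendix A). Let $S_m$ be a set of $k$ heaviest items for type $m$, and let $H_m=v_m(S_m)$. Their theorem needs $B\ge2$, which means $H_m\le1$ for all $m$. We put no bound on $H_m$.

**Observation 1.** Showing a slate of weight $a$ forever has value $a/(1+(1-\gamma)a)$. Moreover $G_m=H_m/(1+(1-\gamma)H_m)$. In particular, $G_m=H_m$ when $\gamma=1$.

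The second assumption is used only where it is stated.

**Assumption 2.** The matrix $(v_m(\ell))_{m,\ell}$ has rank at most $r$, where $1\le r\le M$ and $k\ge6r$.

For example, if $v_m(\ell)$ is the inner product of a user vector and an item vector over $r$ topics, the rank is at most $r$ however many types there are. The rank is that of the weights, not of their logarithms.

## 5 Approximation of the Optimal Value

We begin with long sessions and wide slates. We then treat all instances, and show that the resulting ratio is tight.

### 5.1 Addressing the Risk of Termination by an Anchor

Our procedure selects one of several candidate slates. It samples items from the candidates, and infers the weights of all of them from linear relations.

**Definition 2.** Let $T_1,\dots,T_N$ be slates of size $k$. A *design of width $\rho$* for them is a distribution $\mu$ on $[N]$ together with numbers $K(j,i)$ such that, for all $j$ and all types $m$,

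$$v_m(T_j)=\sum_i\mu_iK(j,i)\,v_m(T_i),\qquad\sum_i\mu_iK(j,i)^2\le\rho .$$

An *anchor* for $\mu$ is a set $A\subseteq L$ with $|A|\le3k/4$ such that, for all types $m$,

$$\max_{\ell\in L}v_m(\ell)\le2v_m(A),\qquad\sum_i\mu_iv_m(T_i)\le4v_m(A).\tag{1}$$

Under Assumption 2, a design of width $2r$ and an anchor for any $\mu$ can be computed in polynomial time (Appendix B).

The procedure works in *epochs*. Let $s=\lceil k/4\rceil$. For each slot $\nu\in[s]$, independently draw $i_\nu\sim\mu$ and a uniform item $\ell_\nu\in T_{i_\nu}$. Show $A\cup\{\ell_1,\dots,\ell_s\}$, which has at most $k$ items, until the user clicks an item of $A$. Let $n_\ell$ count the clicks on $\ell$ in the epoch, including the last click, and record

$$X_j=\frac ks\sum_{\nu=1}^sK(j,i_\nu)\,n_{\ell_\nu}\qquad(j\in[N]).$$

**Procedure SELECT.** The input is a list of candidates, a design, a threshold $\Theta\ge1$ and an odd integer $R$. Compute an anchor $A$ and set $T_0=A$. For $n=1,2,4,\dots$ run the following phase.

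1. Run $R$ blocks of $n$ fresh epochs each.
2. For $j\in[N]$, sum $X_j$ within each block, and let $Y_j$ be the median of the $R$ sums. Set $Y_0=n$.
3. If $\max_{0\le j\le N}Y_j\ge\Theta$, stop and show a maximizing slate $T_j$ forever.

Running SELECT on $S_1,\dots,S_M$ gives our first result. Theorems 3, 4 and 5 are proved in Appendix C.

**Theorem 3.** *Under Assumption 2, for every $\epsilon\in(0,1)$ there is a policy that does not use the prior, runs in time polynomial in the input and $1/\epsilon$, and satisfies for every type $m$*

$$V_m^\pi\ \ge\ (1-\epsilon)\,G_m-O\!\Big(\frac{r\log(M/\epsilon)}{\epsilon^2}\Big).$$

Thus a cold start costs a vanishing fraction of the session once $G_m\gg r\log M$, although the session may end in any round.

### 5.2 Addressing Both Short Sessions and Narrow Slates

If $G_m$ is smaller than $r$, the user may leave before she can be learned. The next theorem gives the fraction of her value that can still be obtained.

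**Theorem 4.** *There are an absolute constant $c>0$ and polynomial-time policies, not using the prior, with the following guarantees for every type $m$.*

*(i) Under Assumption 2,*
$$V_m^\pi\ge\frac{c\,G_m}{\log^3M}\,\min\Big\{1,\frac{1+G_m}{r}\Big\}.$$

*(ii) On every instance,*
$$V_m^\pi\ge\frac{c\,G_m}{\log^3M}\,\min\Big\{1,\frac{\min(k,1+G_m)}{M}\Big\}.$$

Up to the logarithms, no policy does better, even with unlimited computation. Take $\gamma=1$ and a uniform prior, and give each type $k$ items of weight $H/k$ that all other types ignore. Here $r=M$. The first round produces a click with probability at most $\min(k,H)/M$, so

$$V^*\le\frac{(1+H)\min(k,H)}{M}\le\frac{2H\min(k,1+H)}{M}.$$

We now compare with $V^*$. Define

$$\Psi=\max_m\ \min\Big\{1+G_m,\ \max\Big\{1,\frac{M}{\min(k,1+G_m)}\Big\}\Big\}\ \le\ \max\Big\{\sqrt M,\frac Mk\Big\}.$$

**Theorem 5.** *There is a polynomial-time policy with ratio $O(\Psi\log^3M)$ on every instance. Under Assumption 2 there is one with ratio $O(\sqrt r\log^3M)$.*

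The policy tosses a coin between the policy of Theorem 4 and one fixed slate, chosen greedily for the immediate reward.

### 5.3 A Matching Lower Bound

The randomized Exponential Time Hypothesis (ETH) states that no bounded-error randomized algorithm solves 3-SAT on $n$ variables in time $2^{o(n)}$. The following theorem is proved in Appendix D.

**Theorem 6.** *Assume randomized ETH. Fix rationals $\kappa\ge0$, $\theta>0$ and $\epsilon>0$. Consider the instances with $\gamma=1$, a uniform prior, $k=2\lceil M^\kappa\rceil$, and $H_m=H=\lceil M^\theta\rceil$ for all $m$. No polynomial-time policy has ratio $\Psi/M^{\epsilon}$ on all such instances with $M$ sufficiently large.*

The choice $\theta=\max\{1/2,1-\kappa\}$ rules out the ratio $(\sqrt M+M/k)/M^\epsilon$. For $k=2$ this is $M^{1-\epsilon}$ up to a constant. For $\kappa=2$, Assumption 2 holds with $r=M$, so the factor $\sqrt r$ is tight as well.

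To see what the bounds say, take $k\ge6M$, $\gamma=1$ and $H_m=H$ for all $m$. The first two rows below hold up to factors $M^{o(1)}$.

| Clairvoyant session length | Best polynomial-time ratio | Attained by |
|---|---|---|
| $1\le H\le\sqrt M$ | $H$ | one fixed slate |
| $\sqrt M\le H\le M$ | $M/H$ | Theorem 4 |
| $H\gg M\log M$ | $1+o(1)$ | Theorem 3 |

### 5.4 Bandits with a Hidden Type

A *latent Bernoulli bandit* has a horizon $T$, a prior on $M$ types, and a known mean $p_m(\ell)$ for each type and arm. The player pulls one arm per round and sees its reward. There is no termination, and the value is the expected total reward. Appendix E proves the following.

**Theorem 7.** *Latent Bernoulli bandits have a polynomial-time policy with ratio $O(\sqrt r)$, where $r\le M$ is the rank of the matrix of means. Under randomized ETH, no polynomial-time policy has ratio $O(M^{1/2-\epsilon})$ for a fixed $\epsilon>0$.*

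So in the worst case, termination adds only the term $M/k$ to the approximation ratio, and slates of size $\sqrt M$ remove it.

## 6 Discussion and Conclusions

We obtained two descriptions of one-shot sessions with many types. The first is statistical. Theorems 3 and 4 give the price of not knowing the type, and for wide slates this price depends on the rank. The second is computational. Theorems 5 and 6 show that no efficient method improves by a power of $M$ on the better of a fixed slate and a prior-free policy.

Some questions remain. We did not optimize constants or logarithms, and we do not determine the best constant ratio when $H$ is bounded. We do not know whether $M$ can be replaced by the rank in Theorem 4(ii) when $k<6r$. Nor do we know whether Theorem 6 follows from $\mathrm P\ne\mathrm{NP}$ for deterministic policies.

## A Missing Proofs

### A.1 Equivalence of the Assumptions

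The independence assumption of David, Di Castro and Karnin says that adding $\ell'$ to $w$ multiplies the probability of each $\ell\in w$ by $1-p(\ell'\mid m,w\cup\{\ell'\})$. Summing over $\ell$ shows that the probability of leaving is multiplied by the same factor. That probability is positive when $B>1$. Hence the ratio of $p(\ell\mid m,w)$ to the probability of leaving does not depend on $w$. Calling this ratio $v_m(\ell)$ gives Assumption 1. The converse follows by substitution. $\square$

### A.2 Proof of Observation 1

With $p=a/(1+a)$, the value is $\sum_{t\ge0}\gamma^tp^{t+1}=a/(1+(1-\gamma)a)$. No slate gives type $m$ a higher click probability than $S_m$, so showing $S_m$ forever is optimal for that type. $\square$

## B Additional Lemmas

### B.1 Removing the Discount

The first lemma lets us work with $\gamma=1$.

**Lemma 8.** *Let $\tilde v_m=\lambda_mv_m$, where $\lambda_m=\gamma/(1+(1-\gamma)H_m)$, and let $\tilde V^\pi_m$ be the undiscounted value under $\tilde v$. Then $\tilde v$ has the same rank as $v$, we have $\tilde H_m=\gamma G_m$, and $\gamma V_m^\pi\ge\tilde V_m^\pi$ for every $\pi$.*

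**Proof:** The first two claims are immediate. For $a\le H_m$ we have $\lambda_m(1+(1-\gamma)a)\le\gamma$, which rearranges to $\lambda_m/(1+\lambda_ma)\le\gamma/(1+a)$. So each click probability under $\tilde v$ is at most $\gamma$ times its value under $v$. A history of $t+1$ clicks is therefore at most $\gamma^{t+1}$ times as likely. Sum over histories and over $t$. $\square$

### B.2 Designs and Anchors

Write $\phi_\ell=(v_m(\ell))_{m\in[M]}$ for a column of the weight matrix. The next lemma is applied to the vectors $\sum_{\ell\in T_j}\phi_\ell$ to obtain a design of width $2r$.

**Lemma 9.** *If $y_1,\dots,y_N$ span a space of dimension at most $r$, one can compute in polynomial time a distribution $\mu$ and numbers $K(j,i)$ with $y_j=\sum_i\mu_iK(j,i)y_i$ and $\sum_i\mu_iK(j,i)^2\le2r$.*

**Proof:** Work in coordinates of the span. The algorithmic form of the Kiefer–Wolfowitz theorem (Khachiyan 1996) gives $\mu$ such that $\Sigma=\sum_i\mu_iy_iy_i^\top$ is invertible and $y_j^\top\Sigma^{-1}y_j\le2r$ for all $j$. Take $K(j,i)=y_j^\top\Sigma^{-1}y_i$. Then $\sum_i\mu_iK(j,i)y_i=y_j$ and $\sum_i\mu_iK(j,i)^2=y_j^\top\Sigma^{-1}y_j$. $\square$

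The anchor is found by rounding a fractional slate for all types at once.

**Lemma 10.** *Under Assumption 2, an anchor for any $\mu$ can be computed in polynomial time.*

**Proof:** Let $x_\ell=\frac14\sum_{i:\ell\in T_i}\mu_i$. The polytope

$$\Big\{z\in[0,1]^L:\ \sum_\ell z_\ell\phi_\ell=\sum_\ell x_\ell\phi_\ell,\ \ \sum_\ell z_\ell=k/4\Big\}$$

contains $x$, and its equations have rank at most $r+1$. Compute a vertex $z$. It has at most $r+1$ fractional coordinates, so its support $A_1$ has at most $k/4+r+1$ items. For every type,

$$v_m(A_1)\ge\sum_\ell z_\ell v_m(\ell)=\tfrac14\sum_i\mu_iv_m(T_i).$$

By Awerbuch and Kleinberg (2008), one can compute a set $A_2$ of at most $r$ items such that every column is a linear combination of their columns with coefficients in $[-2,2]$. Weights are nonnegative, so $v_m(\ell)\le2v_m(A_2)$. The set $A=A_1\cup A_2$ satisfies (1), and $|A|\le k/4+2r+1\le3k/4$. $\square$

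## C Proof of Theorems 3, 4 and 5

Lemma 11 bounds the moments of one epoch, and Lemma 12 analyzes SELECT. In both we take $\gamma=1$ and fix a type with weights $v\ne0$. We write $a_i=v(T_i)$ and $h=a_0=v(A)$. By (1), $h>0$.

It is convenient to consider a *patient* user, who draws again whenever she draws the option of leaving. She agrees with the real user until that option is first drawn. In any one epoch it is drawn with probability $1/(1+h)$. The epochs of the patient user are independent and identically distributed.

**Lemma 11.** *For $f:[N]\to\mathbb R$, let $Z=\frac ks\sum_\nu f(i_\nu)n_{\ell_\nu}$ and $\Lambda=\sum_i\mu_if(i)^2a_i$. For the patient user,*

$$\mathbb EZ=\frac1h\sum_i\mu_if(i)a_i,\qquad\mathbb EZ^2\le\frac{30\Lambda}{h}.$$

**Proof:** Condition on the slots. Generate the clicks by independent Poisson processes, with rate $v(\ell)$ for each shown item $\ell$. The epoch lasts an exponential time of rate $h$. The one click on $A$ falls on $\ell$ with probability $v(\ell)/h$, independently of that time. Hence, for shown items,

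$$\mathbb En_\ell=\frac{v(\ell)}h,\qquad\mathbb En_\ell n_{\ell'}\le\frac{2v(\ell)v(\ell')}{h^2}+\mathbf 1_{\ell=\ell'}\frac{v(\ell)}h .$$

Averaging the first identity over the slots gives $\mathbb EZ$.

For the second moment we may replace $f$ by $|f|$. Put $y_\ell=\frac ks\sum_{\nu:\ell_\nu=\ell}f(i_\nu)\ge0$ and $U=\sum_\ell y_\ell v(\ell)$. Since $Z=\sum_\ell y_\ell n_\ell$,

$$\mathbb EZ^2\le\frac{2\,\mathbb EU^2}{h^2}+\frac1h\sum_\ell v(\ell)\,\mathbb Ey_\ell^2 .$$

Let $q_\ell=\sum_{i:\ell\in T_i}\mu_if(i)^2$, so that $\sum_\ell q_\ell v(\ell)=\Lambda$. Both $y_\ell$ and $U$ are sums of $s$ independent terms, and $k/s\le4$. By Cauchy–Schwarz, $(\mathbb Ey_\ell)^2\le q_\ell$. Also $\operatorname{Var}y_\ell\le4q_\ell$, so $\mathbb Ey_\ell^2\le5q_\ell$. By Cauchy–Schwarz and (1),

$$(\mathbb EU)^2\le\Lambda\sum_i\mu_ia_i\le4h\Lambda,\qquad\operatorname{Var}U\le4\sum_\ell q_\ell v(\ell)^2\le8h\Lambda .$$

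Thus $\mathbb EZ^2\le29\Lambda/h$. $\square$

The next lemma shows that a small threshold suffices if candidates of large weight are rare under $\mu$.

**Lemma 12.** *Let $0<\eta\le1/40$ and $C=1200/\eta^2$. Run SELECT with a design of width $\rho$ and with $R\ge4\ln\big(N(\log_2\Theta+2)/\eta\big)$. Let $a=\max_{0\le j\le N}a_j$ and $b=\Theta a/(C\rho)$. If*

$$\sum_{i\ge1:\ a_i>b}\mu_ia_i^2\ \le\ \frac{a^2}{100C\rho},\tag{2}$$

*then the value is at least $(1-21\eta)a-8R\Theta$. Condition (2) always holds when $\Theta\ge C\rho$.*

**Proof:** If $\Theta\ge C\rho$, then $b\ge a$ and the sum in (2) is empty.

Call $i\ge1$ *light* if $a_i\le b$, and *heavy* otherwise. Let $a_j'=\sum_{i\text{ light}}\mu_iK(j,i)a_i$. By Cauchy–Schwarz and (2), $|a_j-a_j'|\le\eta a$.

Let $u=a/h$. We claim that $u\le\Theta$. This is clear if $a=h$. Otherwise $a=a_j$ for some $j\ge1$, and

$$(1-\eta)^2a^2\le(a_j')^2\le\rho\sum_{i\text{ light}}\mu_ia_i^2\le4\rho bh=4\Theta ah/C,$$

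which gives the claim. Let $n^*$ be the least power of two with $n^*u\ge2\Theta$. Then $n^*u\le4\Theta$.

Consider a block of $n\le n^*$ epochs of the patient user, and fix $j\ge1$. Apply Lemma 11 with $f(i)=K(j,i)\mathbf 1_{i\text{ light}}$. The contribution of the light slots to the block sum has mean $na_j'/h$, which is within $4\eta\Theta$ of $na_j/h$. Its variance is at most

$$30n\rho b/h=30nu\Theta/C\le\eta^2\Theta^2/10 .$$

By Chebyshev's inequality, it is within $\eta\Theta$ of its mean with probability at least $9/10$.

The heavy slots contribute nothing unless one of their items is clicked. The right side of (2) equals $ab/(100\Theta)$, so the expected number of such clicks is at most

$$\frac nh\sum_{i\text{ heavy}}\mu_ia_i\le\frac n{hb}\cdot\frac{ab}{100\Theta}\le\frac1{25}.$$

Thus the block sum is within $5\eta\Theta$ of $na_j/h$ with probability at least $0.86$. By Hoeffding's inequality, the median fails this bound with probability at most $e^{-R/4}$. Since $Y_0=n$, there are at most $\log_2\Theta+2$ phases. With probability at least $1-\eta$, therefore, every phase that is run with $n\le n^*$ satisfies

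$$|Y_j-na_j/h|\le5\eta\Theta\qquad(0\le j\le N).\tag{3}$$

Assume (3). The procedure stops at some $n\le n^*$, because $n^*u\ge2\Theta$. At that phase $nu\ge(1-5\eta)\Theta\ge\Theta/2$. The chosen index $j$ satisfies

$$na_j/h\ge nu-10\eta\Theta\ge(1-20\eta)nu,$$

so $a_j\ge(1-20\eta)a$. Fewer than $2n^*R$ epochs have been used.

The option of leaving is drawn in the first $2n^*R$ epochs with probability at most $2n^*R/h\le8R\Theta/a$. So with probability at least $1-\eta-8R\Theta/a$, the real user is present when the procedure commits to a slate of weight at least $(1-20\eta)a$. Observation 1 completes the proof. $\square$

**Proof of Theorem 3:** Let $\gamma=1$ first. Run SELECT on $S_1,\dots,S_M$ with $\rho=2r$, $\eta=\epsilon/40$, $\Theta=C\rho$, and the least admissible $R=O(\log(M/\epsilon))$. For type $m$ we have $a=H_m$. Lemma 12 gives $V_m^\pi\ge(1-\epsilon)H_m-8R\Theta$.

For general $\gamma$, run the policy built for $\tilde v$. Lemma 8 gives $V_m^\pi\ge(1-\epsilon)G_m-8R\Theta/\gamma$. This suffices for $\gamma\ge1/2$. For $\gamma<1/2$ we have $G_m\le2$, and the claim is trivial. $\square$

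**Proof of Theorem 4:** Since $1+G_m\le2(1+\gamma G_m)$, Lemma 8 lets us assume $\gamma=1$.

*Part (i).* Take $\eta=1/42$, so that $C$ is an absolute constant and Lemma 12 guarantees $a/2-8R\Theta$. Take a design $(\mu,K)$ of width $\rho=2r$ for $S_1,\dots,S_M$. Let $P$ be the set of powers of two in $[1,2C\rho]$. The policy picks uniformly among the following $O(\log M)$ options.

- **(a)** Draw $i\sim\mu$ and show $S_i$ forever.
- **(b)** For one $\Theta\in P$, run SELECT on $S_1,\dots,S_M$ with $(\mu,K)$ and threshold $\Theta$.
- **(c)** For one $N\in P$, draw $N$ candidates independently from $\mu$. Run SELECT on them with threshold $CN$, the uniform distribution, and the coefficients $N\mathbf 1_{i=j}$. This is a design of width $N$.

One value $R=O(\log M)$ is admissible for all these runs.

Fix a type, and write $H=H_m>0$ and $a_i=v_m(S_i)$. It suffices to find one option whose value is at least $H/4$ or is $\Omega\big(H(1+H)/(r\log^2M)\big)$.

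By Definition 2 and Cauchy–Schwarz, $H^2\le\rho\sum_i\mu_ia_i^2$. So option (a) has value $\sum_i\mu_ia_i\ge H/\rho$. This is enough if $H\le32R$.

Suppose $H>32R$. Let $\Theta$ be the largest element of $P$ with $\Theta\le H/(32R)$, and let $b=\Theta H/(C\rho)$. If (2) holds with $a=H$, then option (b) has value at least $H/4$.

Suppose (2) fails. Then $\Theta<C\rho$, so $2\Theta\in P$, and hence $\Theta>H/(64R)$. It follows that

$$b\ge\frac H{C\rho}\qquad\text{and}\qquad b=\Omega\Big(\frac{H^2}{r\log M}\Big).$$

By the first inequality, $(b,H]$ is covered by $O(\log M)$ intervals $(x,2x]$ with $b\le x<H$. Since (2) fails, for one of them the probability $q=\mu\{i:a_i>x\}$ satisfies

$$qx^2=\Omega\Big(\frac{H^2}{r\log M}\Big).$$

If $x\le32CR$, option (a) has value at least $qx=\Omega(H^2/(r\log^2M))$.

Otherwise let $N$ be the largest power of two with $N\le x/(32CR)$. Then $N<2\Theta$, so $N\in P$. In option (c), the sample contains a candidate of weight above $x$ with probability $1-(1-q)^N\ge\frac12\min(1,qN)$. On that event Lemma 12 gives value at least $x/2-8RCN\ge x/4$. So option (c) has value at least

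$$\frac18\min\Big\{x,\frac{qx^2}{64CR}\Big\}=\Omega\Big(\frac{H^2}{r\log^2M}\Big).$$

As $H>1$ in these last cases, part (i) follows.

*Part (ii).* If $k<6$, show $S_j$ forever for a uniform $j$. This gives at least $H_m/M$. Otherwise let $n=\min(M,\lfloor k/6\rfloor)$, choose $n$ of the types uniformly at random, and apply part (i) to them with $r=n$. The proof above uses $M$ only as an upper bound on $r$ and on the number of types. Type $m$ is chosen with probability $n/M$, and

$$\frac nM\min\Big\{1,\frac{1+H_m}n\Big\}\ge\frac{\min(M,k,1+H_m)}{12M}.\qquad\square$$

**Proof of Theorem 5:** The first-round click probability

$$f(w)=\sum_m\mathbf c(m)\frac{v_m(w)}{1+v_m(w)}$$

is monotone and submodular, being a nonnegative combination of increasing concave functions of additive ones. The greedy slate attains a $1-1/e$ fraction of its maximum (Nemhauser, Wolsey and Fisher 1978). Let $\pi_1$ show this slate forever, and let $\pi_2$ be the policy of Theorem 4(ii).

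Call a type *short* if $1+G_m\le\Psi$. Under any policy, the value of type $m$ is at most $1+G_m$ times her probability of clicking in the first round. So the short types contribute at most $\Psi\max_wf(w)=O(\Psi)V^{\pi_1}$ to the value of any policy.

Every other type satisfies $\max\{1,M/\min(k,1+G_m)\}\le\Psi$, and hence $G_m=O(\Psi\log^3M)V_m^{\pi_2}$. Therefore

$$V^*=O(\Psi\log^3M)\,(V^{\pi_1}+V^{\pi_2}).$$

Choose between $\pi_1$ and $\pi_2$ by a fair coin. Under Assumption 2, repeat the argument with Theorem 4(i) and with $\sqrt r$ in place of $\Psi$. $\square$

## D Proof of Theorem 6

In the reduction, a user is valuable only once her type is identified. Test items reveal bits of the type, but she clicks a test only if she holds two random *keys*. If a given constraint system is satisfiable, a small set of keys opens tests for all the bits. If it is far from satisfiable, any set of keys that opens many bits is held by almost nobody. We first state the hard problem and build the instance. Lemmas 14–16 give its properties, and the theorem follows.

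### D.1 The Construction

A 2-CSP has variables $X$, an alphabet $\Sigma$, and $D$ constraints. Constraint $e$ involves two distinct variables $x_e,y_e$ and allows a set $\Pi_e\subseteq\Sigma^2$ of pairs. We assume that every variable occurs in some constraint. The *value* is the largest fraction of constraints satisfied by one assignment. Let $n=|X||\Sigma|$.

**Proposition 13** (Guruswami et al. 2024; Dinur and Steurer 2014). *Assume randomized ETH and fix $\delta>0$. For no computable $f$ does a randomized algorithm distinguish value $1$ from value at most $\delta$ in time $f(D)n^{O(1)}$.*

Theorem 1.2 of Guruswami et al. gives this for $\delta=1-\epsilon_0$, with an absolute constant $\epsilon_0>0$. Their parameter is $|X|$. Merging parallel constraints and rounding their multiplicities bounds $D$ in terms of $|X|$. The standard constraint-versus-variable game is then a projection game of value $1$ or at most $1-\epsilon_0/2$. In the second case its $j$-fold repetition has value at most $(1-\epsilon_0^2/64)^j$ (Dinur and Steurer, Corollary 1.2, a bound first obtained by Rao). A constant $j$ suffices. All these reductions apply to randomized algorithms as well.

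Fix $\xi\le\epsilon/5$ with $1/\xi$ an integer of size at least $2$. Put $\delta=\xi^5/32$ and $t=2D/\xi$. Let $\beta$ be the least positive multiple of $2/\xi$ for which

$$M=2^{D\beta}\ge\max\{n,M_0(D)\}.$$

Here $M_0$ is a computable function, chosen so that every statement below about "large $M$" holds. Then $M\le2^{2D/\xi}\max\{n,M_0(D)\}$. Write $d=\log_2M$.

**Types.** A type is a string $m=(m_e)_e$, with one block $m_e\in\{0,1\}^\beta$ for each constraint.

**Keys.** A key is a pair $(x,\sigma)\in X\times\Sigma$. Its *cost* is $\deg(x)/(2D)$, where $\deg(x)$ counts the constraints involving $x$. Let $\omega(\mathcal K)$ be the total cost of a key set $\mathcal K$. Each type *holds* each key independently, with probability $M^{-\xi\cdot\text{cost}}$. These draws are made once, by the reduction. Call $\mathcal K$ *cheap* if $\omega(\mathcal K)<1/\xi$, and *expensive* otherwise. Any $t$ keys form an expensive set.

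**Tests.** There is a test for each constraint $e$, pair $(\sigma,\sigma')\in\Pi_e$, position $i\in[\beta]$ and bit $z$. It *needs* the keys $(x_e,\sigma)$ and $(y_e,\sigma')$. It *accepts* the types that hold both keys and have $m_{e,i}=z$. We identify a test $\tau$ with the set of types it accepts.

**Items.** Each test has $k/2$ items. They have weight $2d/k$ for accepted types and weight $0$ for the others. Each type also has $k$ *private* items, of weight $H/k$ for that type and $0$ for the others. For large $M$ we have $2d\le H$, so $H_m=H$ for every $m$.

### D.2 Properties of the Instance

The first lemma collects what we need from the random draws.

**Lemma 14.** *For large $M$, the following both hold with probability at least $0.99$.*

1. *Every expensive key set is held in full by at most $M^\xi$ types.*
2. *If the CSP is satisfiable, at least $M^{1-\xi}/2$ types hold all the keys of one satisfying assignment.*

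**Proof:** A type holds a given expensive set with probability at most $1/M$. So $z=\lceil M^\xi\rceil$ or more types hold it with probability at most $\binom MzM^{-z}\le1/z!$. Every expensive set contains an expensive set of at most $t$ keys. There are at most $(M+1)^t$ of these, and $(M+1)^t/z!\to0$.

The keys of an assignment have total cost $1$. The number of types holding them is binomial with mean $M^{1-\xi}$, and the second claim follows from Chernoff's bound. $\square$

From now on we assume both conclusions. Let $E(\mathcal K)$ be the set of constraints $e$ for which some pair in $\Pi_e$ has both of its keys in $\mathcal K$. The next lemma is the usual list-decoding argument.

**Lemma 15.** *If the CSP has value at most $\delta$, then $|E(\mathcal K)|\le\xi D$ for every cheap $\mathcal K$.*

**Proof:** Let $\lambda=4/\xi^2$. The variables with more than $\lambda$ keys in $\mathcal K$ have total degree at most $2D/(\xi\lambda)=\xi D/2$. Give every other variable a uniformly random value among its keys in $\mathcal K$, if it has any. Each constraint of $E(\mathcal K)$ between two such variables is satisfied with probability at least $\lambda^{-2}$. So there are at most $\lambda^2\delta D=\xi D/2$ of them. $\square$

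A *cell* of $\mathcal K$ is the set of all types that hold $\mathcal K$ and have prescribed blocks $m_e$ for $e\in E(\mathcal K)$. A test is *old* for $\mathcal K$ if both keys it needs are in $\mathcal K$, and *new* otherwise. An old test accepts all of a cell or none of it. The following lemma turns a one-step inequality into a bound on all policies.

**Lemma 16.** *Let the CSP have value at most $\delta$. Let $F$ be a monotone and subadditive function on sets of types, with $0\le F(U)\le H|U|$. Suppose that for some $J,g\ge0$, every cell $U$ of every cheap $\mathcal K$ satisfies*

$$F(U)\le J+g\max_{\tau\text{ new for }\mathcal K}F(U\cap\tau),\tag{4}$$

*where an empty maximum is $0$. Then $F([M])\le(J+HM^\xi)(1+g)^tM^\xi$.*

**Proof:** Let $J'=J+HM^\xi$. We show by downward induction on $|\mathcal K|$ that every cell $U$ of a cheap $\mathcal K$ satisfies

$$F(U)\le J'(1+g)^{t-|\mathcal K|}\,2^{\beta(\xi D-|E(\mathcal K)|)}.$$

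Write the right side as $(1+g)\Phi$. By $|\mathcal K|\le t-1$ and Lemma 15, $\Phi\ge J'$.

Let $\tau$ be new, and add its keys to $\mathcal K$ to form the larger set $\mathcal K'$. Every type in $U\cap\tau$ holds $\mathcal K'$. If $\mathcal K'$ is expensive, then $F(U\cap\tau)\le HM^\xi\le\Phi$. If it is cheap, then $U\cap\tau$ is covered by $2^{\beta(|E(\mathcal K')|-|E(\mathcal K)|)}$ cells of $\mathcal K'$, and the induction hypothesis again gives $F(U\cap\tau)\le\Phi$. By (4), $F(U)\le J+g\Phi\le(1+g)\Phi$.

Finally, $[M]$ is a cell of the empty key set, and $2^{\beta\xi D}=M^\xi$. $\square$

**Proof of Theorem 6:** Let $\Gamma=\min\{H,M/\min(k,H)\}$.

*First part: the CSP is satisfiable.* Use the assignment of Lemma 14 to read the $d$ bits of the type in turn. For each bit, show the $k$ items of the two tests for $z=0$ and $z=1$ that use the assigned values. Then show the private items of the identified type forever.

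For a type holding all the keys of the assignment, each test slate has weight $d$, and her click reveals the bit. She completes the tests with probability $(d/(1+d))^d\ge1/e$. Hence

$$V^*\ge HM^{-\xi}/(2e).\tag{5}$$

*Second part: the CSP has value at most $\delta$.* For $y\in\mathbb R_{\ge0}^M$ let $F(y)=\sup_\pi\sum_my_mV_m^\pi$, and write $F(U)=F(\mathbf 1_U)$. As a supremum of nonnegative linear functions, $F$ is monotone, subadditive and positively homogeneous. Also $F(y)\le H\|y\|_1$. Conditioning on the first round gives

$$F(y)=\max_w\sum_{\ell\in w}\Big(\|y^{\ell,w}\|_1+F(y^{\ell,w})\Big),\qquad y^{\ell,w}_m=y_m\,p(\ell\mid m,w).$$

Let $U$ be a nonempty cell of a cheap set, and let $w$ attain the maximum for $\mathbf 1_U$. Each old test item has the same weight for all types in $U$. Let $x\le2d$ be the total weight of the old test items in $w$. For types in $U$ we have the following bounds.

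- An old test item of weight $a$ is clicked with probability at most $a/(1+x)$.
- An item of a new test is clicked only by accepted types, with probability at most $2d/(k(1+x))$.
- A private item is clicked by only one type, with probability at most $\min(1,H/k)$.

Write $F^+=\max_{\tau\text{ new}}F(U\cap\tau)$. Monotonicity and homogeneity give

$$F(U)\le\frac x{1+x}\big(M+F(U)\big)+\frac{2d}{1+x}\big(M+F^+\big)+\min(k,H)(1+H).$$

Multiply by $1+x$ and cancel $xF(U)$. This is (4) with

$$g=2d,\qquad J=4dM+(1+2d)\min(k,H)(1+H).$$

For fixed $D$, the factor $(1+g)^t$ is polylogarithmic in $M$. So for large $M$, Lemma 16 yields

$$V^*=\frac{F([M])}M\le M^{3\xi}\Big(1+\frac{H\min(k,H)}M\Big)\le2M^{3\xi}\frac H\Gamma.\tag{6}$$

*Third part: distinguishing the cases.* Suppose a polynomial-time policy has ratio $\Psi/M^\epsilon$. A ratio is at least $1$, so $\Psi>1$. It follows that $\Psi=\min\{1+H,M/\min(k,1+H)\}\le2\Gamma$.

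In the satisfiable case, (5) and $\epsilon\ge5\xi$ show that the policy has value at least $M^{4\xi}H/(4e\Gamma)$. For large $M$, this exceeds the bound (6) by at least $H/\Gamma\ge1$.

The number of clicks in a session is dominated by a geometric variable of mean $H$. Hence $O(H^2)$ simulated sessions estimate the value of the policy within $1/3$ with probability at least $0.99$. With probability at least $0.99$ they use $O(H^3)$ rounds in total, and we abort otherwise. Building the instance and running the simulation take time polynomial in $M$, which is $f(D)n^{O(1)}$. This contradicts Proposition 13. $\square$

## E Proof of Theorem 7

*Upper bound.* Apply Lemma 9 to the columns of the matrix of means, to get a distribution $\mu$ on arms. For a type $m$, let $p^*=\max_\ell p_m(\ell)$ and $\bar p=\sum_\ell\mu_\ell p_m(\ell)$. By Cauchy–Schwarz, $\sum_\ell\mu_\ell p_m(\ell)^2\ge(p^*)^2/(2r)$. No policy earns more than $Tp^*$ on this type.

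Let $\pi_1$ always pull the arm of largest prior mean. Let $\pi_2$ draw arms from $\mu$ until the first success, and then keep the successful arm. We split the types into three groups and bound their contributions to a deterministic optimal policy.

1. Suppose $Tp^*\le2\sqrt r$. Until its first success the optimal policy follows a fixed sequence $\ell_1,\dots,\ell_T$. So it earns at most $(1+2\sqrt r)\sum_jp_m(\ell_j)$ on this type. These types contribute at most $(1+2\sqrt r)V^{\pi_1}$.

2. Suppose $\bar p\ge p^*/\sqrt r$. Then $Tp^*\le\sqrt r\,T\bar p$, so these types contribute at most $\sqrt r\,V^{\pi_1}$.

3. For any other type, $\lfloor T/2\rfloor\ge T/3\ge2\sqrt r/(3p^*)$ and $1/\bar p\ge\sqrt r/p^*$. Summing over the time of the first success,
$$V_m^{\pi_2}\ge\sum_{j=1}^{\lfloor T/2\rfloor}(1-\bar p)^{j-1}\cdot\frac T2\cdot\frac{(p^*)^2}{2r}\ge\frac{\sqrt r}{3p^*}\cdot\frac{T(p^*)^2}{4r}=\frac{Tp^*}{12\sqrt r}.$$

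Thus $V^*\le(1+3\sqrt r)V^{\pi_1}+12\sqrt r\,V^{\pi_2}$, and a fair coin between the two policies has ratio $O(\sqrt r)$.

*Lower bound.* Use the types, keys and tests of Appendix D, with $T=H=\lceil\sqrt M\rceil$. Each test is one arm, with mean $8d/T$ on accepted types and $0$ on the others. Each type has a private arm, with mean $1$ on that type and $0$ on the others.

Suppose the CSP is satisfiable. Read each bit by alternating between its two test arms until one succeeds, and then pull the private arm of the identified type. For a type holding the keys of the assignment, reading takes at most $d\cdot2T/(8d)=T/4$ rounds in expectation. It ends within $T/2$ rounds with probability at least $1/2$. Hence $V^*\ge M^{-\xi}T/8$.

Suppose the CSP has value at most $\delta$. Let $F_j(U)$ be the optimal $j$-round reward summed over the types in $U$, and let $F=F_T$. As before, these functions extend to monotone, subadditive and homogeneous functions of nonnegative vectors. Let $U$ be a cell of a cheap set, and consider the first pull.

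- An old test reveals nothing about a type in $U$. It gives at most $8dM/T+F_{j-1}(U)$.
- For a new test $\tau$, a success contributes at most $\frac{8d}T(M+F(U\cap\tau))$, and a failure at most $F_{j-1}(U)$.
- For a private arm, a success contributes at most $T$, and a failure at most $F_{j-1}(U)$.

Summing over $j=1,\dots,T$ gives (4) with $g=8d$ and $J=8dM+T^2$. By Lemma 16, $V^*\le M^{3\xi}$ for large $M$.

A policy of ratio $O(M^{1/2-\epsilon})$ would earn $\Omega(M^{4\xi})$ in the first case and at most $M^{3\xi}$ in the second. Simulating it, as in Appendix D, contradicts Proposition 13. $\square$
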